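# Three Principles That Make Preferred Answer Sets Hard on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantics for logic programs with preferences on rules may be asked to resolve indirect conflicts, to ignore preferences on rules that nothing can defeat, and to tolerate a new rule that is defeated by more preferred rules. Šimko's semantics $\mathcal{PAS}_G$ does all three. We state these requirements as principles, and prove that under every semantics satisfying them, brave reasoning is NP-hard even when the preferences are total and the primal graph of the program is a tree of height three. With no complexity assumption, eliminating the preferences from such a program with $n$ rules can require treewidth $\Omega(n/\log n)$, and $\Omega(n)$ if the result must be tight.

None of the principles can be dropped. Any two are satisfied by a semantics that is polynomial for bounded treewidth and ranked preferences. In particular, under Šimko's $\mathcal{PAS}_{GNO}$, ranked programs of treewidth $k$ can be transformed to tight programs of treewidth $O(k\log n)$. This is optimal for $k\ge5$.

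## 1 Introduction

Preferences on rules decide which of two conflicting rules is applied. Settling one conflict can clear the way for settling another. Consider the program

$$
\begin{array}{ll}
r_1: & buy \leftarrow reliable,\ \mathit{not}\ wait\\
r_2: & wait \leftarrow \mathit{not}\ buy\\
r_3: & reliable \leftarrow \mathit{not}\ suspect\\
r_4: & suspect \leftarrow \mathit{not}\ inspected\\
r_5: & inspected \leftarrow
\end{array}
\qquad r_3<r_4<r_5<r_2<r_1 .
$$

The rule $r_1$ is preferred over $r_2$, but it depends on the least preferred rule $r_3$. We still expect $buy$. The rule $r_4$ is defeated by the more preferred $r_5$, so it can be set aside. After that nothing can defeat $r_3$, and its low position should not count.

Prescriptive approaches read preferences as an order of rule application (Brewka and Eiter 1999; Delgrande, Schaub, and Tompits 2003). Šimko (2014) presents a family of descriptive approaches, $\mathcal{PAS}_{GNO}\subseteq\mathcal{PAS}_G\subseteq\mathcal{PAS}_D$.

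- $\mathcal{PAS}_D$ handles only direct conflicts.
- $\mathcal{PAS}_G$ handles general conflicts, and is designed to ignore preferences between non-conflicting rules.
- $\mathcal{PAS}_{GNO}$ gives up the latter feature. In exchange it has a simple transformation to programs without preferences. It gives our program no preferred answer set.

Šimko offers $\mathcal{PAS}_{GNO}$ as a cheaper approximation of $\mathcal{PAS}_G$, but gives no lower bound that separates the two. This leaves open whether a better designed semantics, or a better transformation, could provide all the features at no extra cost.

We show that this is impossible if the structure of the program is to be exploited. Programs without preferences are tractable when their treewidth is bounded (Jakl, Pichler, and Woltran 2009). We prove that $\mathcal{PAS}_{GNO}$ and $\mathcal{PAS}_D$ keep this property for ranked preferences, that is, total orders with ties allowed. The semantics $\mathcal{PAS}_G$, which lies between them, is NP-hard already for totally ordered programs of treewidth one. The proof uses only three principles, so it applies to every semantics that retains them.

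Sections 2 and 3 give the preliminaries and the principles. Section 4 provides a tool for bounding transformations. Section 5 proves the main lower bound, and Section 6 treats semantics that satisfy only two of the principles. We then compare the approaches and discuss earlier work.

## 2 Preliminaries

### Syntax

A *literal* is an atom $x$ or its classical negation $\neg x$. The complement of a literal $l$ is $\bar l$. A *program* is a finite set of rules $r$ of the form
$$l_0\leftarrow l_1,\dots,l_i,\ \mathit{not}\ l_{i+1},\dots,\mathit{not}\ l_j,$$
with $head(r)=l_0$, $body^+(r)=\{l_1,\dots,l_i\}$ and $body^-(r)=\{l_{i+1},\dots,l_j\}$. A rule $p$ *defeats* $r$ iff $head(p)\in body^-(r)$. A set of rules defeats, or is defeated, iff one of its members does, or is.

A *program with preferences* is a pair $\mathcal P=(P,<)$, where $<$ is a strict partial order on $P$. If $p<r$, then $r$ is preferred over $p$. We call $\mathcal P$ *ranked* iff its rules have integer ranks such that $p<r$ exactly when $rank(p)<rank(r)$. Total orders are ranked.

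### Answer Set Semantics

Let $\mathcal Q(P)$ be the least $R\subseteq P$ that contains each $r\in P$ with $body^+(r)\subseteq head(R)$. A set $X\subseteq P$ is a *fragment* iff $\mathcal Q(X)=X$. Equivalently, $X$ has a *derivation*: a listing in which each positive body consists of heads of earlier rules.

Let $P^R$ be the set of rules of $P$ not defeated by $R$. A set $R$ is *generating* iff $R=\mathcal Q(P^R)$. If $S=head(R)$ is then consistent, $S$ is an *answer set*, and $R$ equals
$$G_S(P)=\{r\in P: body^+(r)\subseteq S,\ body^-(r)\cap S=\emptyset\}.$$
A rule $r\notin R$ with $body^+(r)\subseteq S$ is *blocked* by $R$. Every blocked rule is defeated by $R$. We write $\mathcal{AS}(P)$ for the set of answer sets.

We also use the characterization of Fages (1994). A consistent $S$ is an answer set iff $head(G_S(P))\subseteq S$ and $S$ can be linearly ordered so that each $b\in S$ has a *supporting rule*: a rule of $G_S(P)$ with head $b$ whose positive body precedes $b$.

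**Proposition 1.** *Let $R_1,R_2$ be the generating sets of distinct answer sets.*

1. *Some rule of $R_1$ is blocked by $R_2$.*
2. *Every fragment that defeats $R_1$ is defeated by $R_1$.*

*Proof.* (1) If $R_1\subseteq R_2$, then $R_2=\mathcal Q(P^{R_2})\subseteq\mathcal Q(P^{R_1})=R_1$, a contradiction. So a derivation of $R_1$ has a first rule outside $R_2$. That rule is blocked.

(2) A fragment not defeated by $R_1$ is contained in $\mathcal Q(P^{R_1})=R_1$, and $R_1$ does not defeat itself. ∎

### Preferred Answer Sets

A *semantics* $\sigma$ assigns to each $(P,<)$ a set $\sigma(P,<)\subseteq\mathcal{AS}(P)$ of *preferred* answer sets, such that $\sigma(P,\emptyset)=\mathcal{AS}(P)$.

A fragment $X$ *overrides* a fragment $Y$ iff they defeat each other, and each rule of $X$ defeated by $Y$ is preferred over some rule of $Y$ defeated by $X$.

**Definition 1 (Šimko 2014).** Let $S$ be an answer set with generating set $R$.

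- $S\in\mathcal{PAS}_D(\mathcal P)$ iff each blocked rule $r$ is defeated by some $p\in R$ such that $p\not<r$ or $r$ does not defeat $p$.
- $S\in\mathcal{PAS}_{GNO}(\mathcal P)$ iff each blocked rule $r$ is defeated by a fragment $Y\subseteq R$ containing no rule $p<r$.
- $S\in\mathcal{PAS}_G(\mathcal P)$ iff each fragment $X\not\subseteq R$ is defeated by a fragment $Y\subseteq R$ that $X$ does not override.

These are the original definitions with the reducts unfolded. In the first two cases the reduct contains $R$, so $\mathcal Q$ maps it to $R$ iff it contains no blocked rule. The third case uses Šimko's Propositions 1 and 4, by which a preferred stable fragment set consists of all the fragments of a generating set.

*Brave reasoning* asks, given $\mathcal P$ and a set of literals $L$, whether some preferred answer set contains $L$. The case $L=\emptyset$ is the existence problem.

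### Treewidth and Transformations

The *primal graph* of $P$ joins two atoms iff they occur in a common rule. A *tree decomposition* is a tree of sets of atoms, called bags, such that each rule has all its atoms in one bag, and the bags containing any given atom form a subtree. The *treewidth* is the least possible size of a largest bag, minus one. The treewidth of $(P,<)$ is that of $P$. Counting $x$ and $\neg x$ as separate vertices would at most double the bags.

A program is *tight* iff the graph with edges from positive body literals to heads is acyclic.

A program $P'$ *represents* $\sigma(\mathcal P)$ iff restricting its answer sets to the literals over the atoms of $P$ gives exactly $\sigma(\mathcal P)$. Šimko's transformation represents $\mathcal{PAS}_{GNO}$ in this sense. Our lower bounds place no limit on the size of $P'$, on its new atoms, or on the time needed to find it.

The Exponential Time Hypothesis (ETH) says that, for some $\varepsilon>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\varepsilon N})$. It implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane 2001).

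## 3 Principles

We start from the basic principle of Brewka and Eiter (1999).

**Principle I.** If distinct answer sets $S_1,S_2$ have generating sets $R\cup\{r_1\}$ and $R\cup\{r_2\}$, and $r_2<r_1$, then $S_2$ is not preferred.

Šimko also discusses Principles II and III, which we do not use. We continue his numbering.

In an indirect conflict, the two generating sets also differ in the rules through which the conflict is formed. The next principle covers the clearest such case, where one side wins every comparison.

**Principle IV (General conflicts).** Let distinct answer sets $S_1,S_2$ have generating sets $R_1,R_2$. If every rule of $R_1$ defeated by $R_2$ is preferred over every rule of $R_2$ defeated by $R_1$, then $S_2$ is not preferred.

This implies Principle I, since a rule common to $R_1$ and $R_2$ is defeated by neither. It also excludes the unintended answer set in Šimko's car recommender example.

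Call a rule *defeatable* in $P$ iff some fragment of $P$ defeats it, and *undefeatable* otherwise. An undefeatable rule is in no conflict. So the next principle is a weak form of ignoring preferences between non-conflicting rules.

**Principle V (Undefeatable rules).** If $<$ and $<'$ agree on all pairs of defeatable rules of $P$, then $(P,<)$ and $(P,<')$ have the same preferred answer sets.

The last principle says that a new rule does no harm if it is already defeated using only more preferred rules. We keep the symbol $<$ for restrictions of $<$.

**Principle VI (Outranked rules).** Let $r\in P$, and let $S$ be a preferred answer set of $(P\setminus\{r\},<)$ with generating set $R$. If $r$ is defeated by a fragment $Y\subseteq R$ all of whose rules are preferred over $r$, then $S$ is a preferred answer set of $(P,<)$.

We add one variant to the family. Let $\mathcal{PAS}_U(P,<)$ be $\mathcal{PAS}_{GNO}(P,<')$, where $<'$ is the restriction of $<$ to the defeatable rules.

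**Proposition 2.** *The four semantics satisfy Principle I. Moreover:*

- *$\mathcal{PAS}_G$ satisfies Principles IV, V and VI;*
- *$\mathcal{PAS}_{GNO}$ satisfies IV and VI;*
- *$\mathcal{PAS}_U$ satisfies IV and V;*
- *$\mathcal{PAS}_D$ satisfies V and VI.*

*Proof.* *Principle IV.* Assume its hypothesis. By Proposition 1(2), every fragment $Y\subseteq R_2$ that defeats $R_1$ contains a rule $p$ defeated by $R_1$. This $p$ is below every rule of $R_1$ defeated by $Y$. So $R_1$ overrides every such $Y$, and since $R_1\not\subseteq R_2$, we get $S_2\notin\mathcal{PAS}_G(\mathcal P)$.

Now take $r\in R_1$ blocked by $R_2$. Every fragment $Y\subseteq R_2$ that defeats $r$ contains such a $p$, with $p<r$, and both $p$ and $r$ are defeatable. So $\mathcal{PAS}_{GNO}$ and $\mathcal{PAS}_U$ reject $S_2$ too.

*Principle V.* For $\mathcal{PAS}_U$ it holds by definition. Overriding compares only rules defeated by fragments, which gives the claim for $\mathcal{PAS}_G$. The semantics $\mathcal{PAS}_D$ compares a blocked $r$ with $p\in R$ only if they defeat each other. Both are then defeated by the fragment $R\cup\{r\}$.

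*Principle VI.* Adding $r$ does not change $P^R$, so $R$ stays generating. For $\mathcal{PAS}_D$ and $\mathcal{PAS}_{GNO}$ the only possible new condition concerns $r$, and $Y$ meets it. For $\mathcal{PAS}_G$, every new fragment contains $r$. It is therefore defeated by $Y$ and does not override $Y$.

*Principle I.* Only $\mathcal{PAS}_D$ remains. By Proposition 1(1), $r_1$ is blocked by $R\cup\{r_2\}$ and $r_2$ by $R\cup\{r_1\}$. The set $R$ defeats neither. So $r_1$ and $r_2$ defeat each other, and the condition for $S_2$ fails at $r_1$. ∎

Principles V and VI together justify the reasoning used in the Introduction.

**Proposition 3 (Deletion).** *Let $\sigma$ satisfy Principles V and VI. Let $S$ be an answer set of $P$ with generating set $R$. Suppose $r\in P$ is defeated by a fragment $Y\subseteq R$, each of whose rules is preferred over $r$ or undefeatable in $P$. Then $R$ is a generating set of $P\setminus\{r\}$, and*
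$$S\in\sigma(P\setminus\{r\},<)\ \text{ implies }\ S\in\sigma(P,<).$$

*Proof.* Deleting $r$ does not change $P^R$, which gives the first claim.

Obtain $<'$ by placing all undefeatable rules of $P$ above all defeatable ones, keeping $<$ within each group. A rule defeatable in $P\setminus\{r\}$ is defeatable in $P$. So by Principle V, $<$ and $<'$ are interchangeable in both programs. As $r$ is defeatable, $r<'p$ for every $p\in Y$. Apply Principle VI to $<'$. ∎

## 4 A Limit on Transformations

Let $F$ be a CNF formula with variables $V$. A family $\mathcal S$ of sets of literals *encodes $F$ under* a set of literals $L$ iff the sets $S\cap V$, for $L\subseteq S\in\mathcal S$, are exactly the sets of true variables of the models of $F$. If $\sigma(\mathcal P)$ encodes $F$ under $L$, so do the answer sets of any program that represents it.

The next proposition adapts known arguments for propositional encodings; see Section 8. It uses two standard facts.

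- There are constants $c,d>0$ and arbitrarily large graphs of maximum degree at most $d$ in which every set $U$ of at most half the vertices has at least $c|U|$ outgoing edges (Hoory, Linial, and Wigderson 2006).
- Let $V$ be a set of vertices in a graph of treewidth $w$. The vertices of the graph can be covered by sets $U_1,U_2$ with $|U_1\cap U_2|\le w+1$, so that no edge joins $U_1\setminus U_2$ to $U_2\setminus U_1$, and each of these differences contains at most two thirds of $V$ (Cygan et al. 2015, Chapter 7).

For a graph of the first kind with $N$ vertices, let $F_N$ have a clause $u\vee v$ for each edge $uv$. It has $O(N)$ clauses.

**Proposition 4.** *If $\mathcal{AS}(P')$ encodes $F_N$ under some $L$, then $P'$ has treewidth $\Omega(N/\log N)$. If $P'$ is tight, it has treewidth $\Omega(N)$.*

*Proof.* Let $w$ be the treewidth. We may assume $w+1\le N/6$. Take $U_1,U_2$ for the primal graph and the variables $V$ of $F_N$, and put $B=U_1\cap U_2$. Assign each rule to a side $i$ such that $U_i$ contains all its atoms.

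For each answer set $A$, fix a linear order and supporting rules as in Fages' characterization. The *type* of $A$ records its literals over $B$, their order, and the side of the supporting rule of each. There are at most $5^{w+1}(w+1)!$ types. If $P'$ is tight, one order of all literals serves for every $A$, and there are at most $5^{w+1}$ types.

Suppose $A_1$ and $A_2$ have the same type. Let $A$ agree with $A_1$ on $U_1$ and with $A_2$ on $U_2$. We claim that $A$ is an answer set. It is consistent, and it is closed under the rules of both sides. The two orders agree on their common part, so they extend to a linear order of $A$. A literal over $U_i\setminus B$ keeps its supporting rule from $A_i$, which lies on side $i$. A literal over $B$ with recorded side $i$ also takes its supporting rule from $A_i$. This proves the claim.

Both $V\cap U_1$ and $V\setminus U_1$ have at least $N/6$ elements, so at least $cN/6$ edges of the graph of $F_N$ join them. Choose among these an induced matching $u_1v_1,\dots,u_\mu v_\mu$ greedily, with $u_i\in U_1$. Each choice excludes at most $2d^2$ edges, so $\mu\ge cN/(12d^2)$.

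For $I\subseteq\{1,\dots,\mu\}$, make $u_i$ false for $i\in I$, make $v_i$ false for $i\notin I$, and make all other variables true. This is a model, so it comes from an answer set $A_I\supseteq L$. Suppose $A_I$ and $A_J$ have the same type and $i\in I\setminus J$. The claim gives an answer set that contains $L$ but neither $u_i$ nor $v_i$, which is impossible. Hence there are at least $2^\mu$ types, and both bounds follow. ∎

## 5 Approaches Satisfying All Three Principles

### Construction

Let $F$ be a CNF formula with variables $V$ and clauses $C_1,\dots,C_m$, where $m\ge1$. An *occurrence* is a pair $o=(l,j)$ with $l\in C_j$.

**Definition 2.** The program $P_F$ has the following rules.

| For | Name | Rule | Rank |
|---|---|---|---|
| the formula | $s_0$ | $a\leftarrow \mathit{not}\ \neg a$ | $3$ |
| | $c_*$ | $\neg a\leftarrow \mathit{not}\ a$ | $2m+2$ |
| each literal $l$ over $V$ | $p_l$ | $l\leftarrow a,\ \mathit{not}\ y_l$ | $0$ |
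| | | $a\leftarrow l$ | $0$ |
| | $e_l$ | $y_l\leftarrow \mathit{not}\ \neg y_l$ | $1$ |
| | $c_l$ | $\neg y_l\leftarrow \mathit{not}\ \bar l$ | $2m+4$ |
| each occurrence $o=(l,j)$ | links | $w_o\leftarrow l$ and $l\leftarrow w_o$ | $0$ |
| | $e_o$ | $v_o\leftarrow \mathit{not}\ \neg v_o$ | $1$ |
| | $s_o$ | $w_o\leftarrow v_o,\ \mathit{not}\ \neg w_o$ | $2j+3$ |
| | $c_o$ | $\neg v_o\leftarrow \mathit{not}\ w_o,\ \mathit{not}\ \neg w_o$ | $2j$ |
| | $d_o$ | $\neg w_o\leftarrow \mathit{not}\ w_o,\ \mathit{not}\ \neg v_o$ | $2m+4$ |

Let $<$ be a total order obtained from the ranks by breaking ties arbitrarily, and let $\mathcal P_F=(P_F,<)$.

The number of rules is linear in the length of $F$. The primal graph is a tree of height at most three. Its root is $a$, and the children of $a$ are the variables. The children of a variable $x$ are $y_x$, $y_{\neg x}$, and the atoms $w_o$ for occurrences of $x$ and $\neg x$. Each $w_o$ has the single child $v_o$.

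No rule tests a clause. Instead, a true literal of $C_j$ allows the reasoning of Proposition 3 to advance from rank $2j$ to rank $2j+2$. A false clause leaves a gap in the ranks, and Principle IV applies at that gap.

**Example 1.** Let $C_1=x\vee z$ and $C_2=\neg x$.

Suppose $\neg x$ and $z$ are chosen. The rule $s_0$ of rank 3 disposes of $c_{(z,1)}$ of rank 2, which makes $e_{(z,1)}$ undefeatable. Then $s_{(z,1)}$ of rank 5 disposes of $c_{(\neg x,2)}$ of rank 4. Finally $s_{(\neg x,2)}$ of rank 7 disposes of $c_*$ of rank 6.

Suppose instead that $x$ and $z$ are chosen. Then no rule of rank 7 is applied. A competing answer set applies $c_*$ and rules of rank 8, and it defeats only applied rules of rank at most 5.

### Properties

**Proposition 5.** *Let $\sigma$ satisfy Principle IV, and let $a\in S\in\sigma(\mathcal P_F)$. Then $S$ contains exactly one of $x,\neg x$ for each $x\in V$, and these literals satisfy $F$.*

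*Proof.* Let $R$ generate $S$. By $e_l$ and $c_l$, we have $y_l\in S$ iff $\bar l\in S$. So if $\bar l\notin S$, the rule $p_l$ gives $l\in S$. With consistency, this proves the first claim.

Call $o=(l,j)$ *active* iff $l\in S$. By the links, $w_o\in S$ iff $o$ is active. Let $S_o$ be the part of $S$ over the atoms $v_o,w_o$.

- If $o$ is active, then $c_o,d_o\notin R$, and $S_o=\{v_o,w_o\}$.
- If $o$ is inactive, then $\neg w_o\in S$ iff $\neg v_o\notin S$ iff $v_o\in S$. So $S_o$ is $\{v_o,\neg w_o\}$ or $\{\neg v_o\}$.

Suppose $C_t$ has no active occurrence. Let $S'$ consist of $\neg a$, all literals $\neg y_l$, and for each $o=(l,j)$ the set
$$
S'_o=\begin{cases}
S_o & \text{if $o$ is inactive},\\
\{v_o,\neg w_o\} & \text{if $o$ is active and } j<t,\\
\{\neg v_o\} & \text{if $o$ is active and } j>t.
\end{cases}
$$
The set $R'=G_{S'}(P_F)$ consists of $c_*$, all $c_l$, the rules $e_o,d_o$ where $S'_o=\{v_o,\neg w_o\}$, and the rules $c_o$ where $S'_o=\{\neg v_o\}$. These rules have empty positive bodies, and their heads form $S'$. So $S'$ is an answer set, different from $S$.

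A rule of $R'$ defeated by $R$ lies outside $R$. It is therefore $c_*$, some $c_l$, some $d_o$, or $c_o$ for an active occurrence with $j>t$. Its rank is at least $2t+2$.

A rule of $R$ defeated by $R'$ has a literal of $S'\setminus S$ in its negative body. It is therefore $s_0$, some $e_l$, some $e_o$, or $s_o$ for an active occurrence with $j<t$. Its rank is at most $2t+1$.

By Principle IV, $S$ is not preferred, a contradiction. ∎

**Proposition 6.** *Let $\sigma$ satisfy Principles V and VI. Let $M$ be a model of $F$, written as a set of literals. Then some $S\in\sigma(\mathcal P_F)$ contains $M\cup\{a\}$.*

*Proof.* Call $(l,j)$ active iff $l\in M$. Let $K$ consist of $p_l$ and $a\leftarrow l$ for $l\in M$, together with the links of the active occurrences. Put
$$
R=K\cup\{s_0\}\cup\{c_l,e_{\bar l}: l\in M\}\cup\{e_o,s_o: o\text{ active}\}\cup\{e_o,d_o:o\text{ inactive}\}.
$$
This is a fragment, and $S=head(R)$ is consistent and contains $M\cup\{a\}$. The rules defeated by $R$ are exactly

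- $c_*$;
- $e_l$, $p_{\bar l}$ and $c_{\bar l}$, for $l\in M$;
- $c_o$ and $d_o$, for active $o$;
- $s_o$ and $c_o$, for inactive $o$.

The other rules outside $R$ are $a\leftarrow\bar l$ for $l\in M$ and the links of the inactive occurrences. Their positive bodies are not contained in $S$. So $R$ is generating.

We delete the defeated rules one at a time. Each deletion meets the hypothesis of Proposition 3 in the program that remains.

*Step 1.* For $l\in M$, delete $e_l$ using the fragment $\{c_l\}$, and delete $p_{\bar l}$ using $\{e_{\bar l}\}$. For inactive $o$, delete $s_o$ and $c_o$ using $\{d_o\}$. In each case the defeating rule has the higher rank. Now no rule has head $y_l$ with $l\in M$, so every rule of $K$ is undefeatable.

*Step 2.* Choose an active occurrence $o_j$ in each clause $C_j$, and put
$$Y_0=K\cup\{s_0\},\qquad Y_j=K\cup\{e_{o_j},s_{o_j}\}\quad(1\le j\le m).$$
Starting from $a$ or from any active $w_o$, all rules of $K$ can be applied. So each $Y_j$ is a fragment whose heads include $a$, all of $M$, and $w_o$ for every active $o$.

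For $j=1,\dots,m$ in turn, delete $c_o$ for each active occurrence $o$ in $C_j$, using $Y_{j-1}$. The rule $c_o$ has rank $2j$, and the $s$-rule of $Y_{j-1}$ has rank $2j+1$. For $j>1$, the rule $e_{o_{j-1}}$ is undefeatable, because its only defeater $c_{o_{j-1}}$ was deleted in the previous round. After round $m$, delete $c_*$ using $Y_m$ in the same way.

*Step 3.* Now $s_0$ is undefeatable, and hence so is every rule of $Y_0$. Use $Y_0$ to delete $d_o$ for active $o$, and $c_{\bar l}$ for $l\in M$.

The remaining program is $P_F^R$. Its fragments are contained in $\mathcal Q(P_F^R)=R$, so all its rules are undefeatable. By Principle V,
$$\sigma(P_F^R,<)=\sigma(P_F^R,\emptyset)=\mathcal{AS}(P_F^R),$$
and this set contains $S$. Applying Proposition 3 to the deletions in reverse order gives $S\in\sigma(\mathcal P_F)$. ∎

**Theorem 1.** *Let $\sigma$ be any semantics satisfying Principles IV, V and VI. Consider totally ordered programs with $n$ rules whose primal graph is a tree of height at most three.*

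1. *Deciding whether a given atom belongs to some preferred answer set is NP-hard. Under ETH, it cannot be done in time $2^{o(n)}$.*
2. *For infinitely many $n$ there is such a program $\mathcal P$ for which every program representing $\sigma(\mathcal P)$ has treewidth $\Omega(n/\log n)$, and every tight one has treewidth $\Omega(n)$.*

*Proof.* By Propositions 5 and 6, $\sigma(\mathcal P_F)$ encodes $F$ under $\{a\}$. A 3-CNF with $m$ clauses gives $O(m)$ rules, which proves (1). For (2), take $F=F_N$, so that $n=\Theta(N)$, and apply Proposition 4. ∎

The bound $\Omega(n)$ is the largest possible. For any semantics and any program with $n$ rules, a tight program with $O(n)$ atoms can guess a set of head literals and exclude the unwanted sets one by one. So in the worst case, a tree structure saves only a constant factor in treewidth over this enumeration.

**Corollary 1.** *Theorem 1 holds for $\mathcal{PAS}_G$. On the same class of programs, deciding whether $\mathcal{PAS}_G(\mathcal P)\ne\emptyset$ is NP-hard.*

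*Proof.* The first claim follows from Proposition 2. For the second, add $a\leftarrow \mathit{not}\ a$ to $\mathcal P_F$ as the least preferred rule. The new answer sets are the old ones containing $a$, with the same generating sets. A preferred one stays preferred, by Principle VI with $Y=\{s_0\}$. A non-preferred one stays non-preferred, since the same fragment violates Definition 1. ∎

## 6 Approaches Satisfying Two of the Principles

### Transformation

Šimko's transformation makes a copy of the literals for each rule, and this can destroy small treewidth. For the chain $a_1\leftarrow$, $a_2\leftarrow a_1$, …, $a_n\leftarrow a_{n-1}$ without preferences, each of the $n$ copies is connected and is adjacent to each of the $n$ rule names. The output thus has a $K_{n,n}$ minor. For ranked programs, the copies of a literal can be replaced by a few numbers.

**Theorem 2.** *Let $\mathcal P$ be ranked, with $n\ge2$ rules and treewidth at most $k$, where $k\ge1$.*

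1. *Each of $\mathcal{PAS}_{GNO}(\mathcal P)$ and $\mathcal{PAS}_U(\mathcal P)$ is represented by a tight program of treewidth $O(k\log n)$. This program can be built, and brave reasoning decided, in time $n^{O(k)}$.*
2. *The same holds for $\mathcal{PAS}_D(\mathcal P)$ with $k^2$ in place of $k$.*

*Proof.* Assume that the ranks lie in $\{1,\dots,n\}$.

*The semantics $\mathcal{PAS}_{GNO}$.* Give each atom a label saying which of its two literals, if either, belongs to a set $S$. If that literal is $b$, the label also gives a rule $p_b$ with head $b$ and numbers $\tau(b),\lambda(b)\in\{1,\dots,n\}$. For each rule $r$, require:

- (a) If $r\in G_S(P)$, then $head(r)\in S$.
- (b) If $r=p_b$, then $r\in G_S(P)$, and $\tau(c)<\tau(b)$ for all $c\in body^+(r)$.
- (c) If $r=p_b$, then $\lambda(b)\le rank(r)$, and $\lambda(b)\le\lambda(c)$ for all $c\in body^+(r)$.
- (d) If $body^+(r)\subseteq S$ and $r\notin G_S(P)$, then $\lambda(b)\ge rank(r)$ for some $b\in body^-(r)\cap S$.

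Suppose these hold. By (a) and (b), $S$ is an answer set. By (c) and induction on $\tau$, each $b\in S$ is derived by a fragment of $G_S(P)$ whose ranks are all at least $\lambda(b)$. By (d), $S$ is preferred.

Conversely, let $S$ be preferred, with generating set $R$. Put $R_t=\mathcal Q(\{p\in R: rank(p)\ge t\})$. The sets $R_n\subseteq\dots\subseteq R_1=R$ are fragments, so $R$ has a derivation in which each of them is an initial segment. Let $p_b$ be the first rule in it with head $b$, let $\tau(b)$ be the position of $p_b$, and let $\lambda(b)$ be the largest $t$ with $p_b\in R_t$. Then (a)–(c) hold. Condition (d) holds because each blocked $r$ is defeated by $R_{rank(r)}$.

*The semantics $\mathcal{PAS}_U$.* Move the undefeatable rules, which are those not defeated by $\mathcal Q(P)$, to a new highest rank. Blocked rules are defeatable, so $\mathcal{PAS}_U(\mathcal P)$ is $\mathcal{PAS}_{GNO}$ of the reranked program.

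*The semantics $\mathcal{PAS}_D$.* Keep (a) and (b). Replace $\lambda(b)$ by a set $W_b$ of at most $2k+3$ rules with head $b$, and require:

- (c′) If $r\in W_b$, then $r\in G_S(P)$.
- (d′) If $body^+(r)\subseteq S$ and $r\notin G_S(P)$, then there are $b\in body^-(r)\cap S$ and $p\in W_b$ such that $p\not<r$ or $r$ does not defeat $p$.

These conditions imply that $S$ is preferred. Conversely, let $S$ be preferred, with generating set $R$. Put into $W_b$ a rule $p\in R$ with head $b$ and maximal rank. For each of the at most $2k+2$ literals $h\in body^-(p)$, add a rule of $R$ with head $b$ whose negative body omits $h$, if there is one.

Suppose a rule $p'$ with head $b$ meets Definition 1 for a blocked $r$, but $p$ does not. Then $p<r$, so $p'<r$, and hence $head(r)\in body^-(p)\setminus body^-(p')$. The rule added for $h=head(r)$ satisfies (d′).

*The program.* In each case, the conditions for $r$ involve only the labels of the atoms of $r$. An atom has at most $D$ possible labels, where $D=n^{O(1)}$ in (1) and $D=n^{O(k)}$ in (2).

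Code each label by $\lceil\log_2 D\rceil$ new atoms, so that every bit string denotes some label. Guess each new atom $y$ by $y\leftarrow \mathit{not}\ \neg y$ and $\neg y\leftarrow \mathit{not}\ y$. Derive each original literal from the codes that put it in $S$. For each rule $r$ and each combination of codes of its atoms that violates its conditions, add $inc\leftarrow \text{(these codes)},\ \mathit{not}\ inc$.

The result is tight and represents the preferred answer sets. In a tree decomposition of $P$, add to each bag the atom $inc$ and the code atoms of its members. This gives treewidth $O(k\log D)$.

For brave reasoning, discard the labels that disagree with $L$. What remains is a constraint satisfaction problem with treewidth at most $k$ and domain size $D$. Dynamic programming solves it in time $D^{O(k)}$ times a polynomial (Freuder 1990; Cygan et al. 2015, Chapter 7). ∎

### Optimality

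The factor $\log n$ cannot be removed. This remains so even if we accept more answer sets, as long as Principle I holds.

**Theorem 3.** *Let $\sigma$ satisfy Principle I and $\mathcal{PAS}_{GNO}\subseteq\sigma$.*

1. *For every $k\ge5$ and infinitely many $n$, there is a ranked $\mathcal P$ with $n$ rules and treewidth at most $k$ for which every tight program representing $\sigma(\mathcal P)$ has treewidth $\Omega(k\log n)$. The implied constant is absolute.*
2. *Under ETH, brave reasoning for ranked programs of treewidth $k$ cannot be decided in time $f(k)\,n^{o(k)}$ for any function $f$.*

*Proof.* Let $F$ be a CNF formula with a set $V$ of $N$ variables. Split $V$ into $\kappa=\lfloor (k-2)/3\rfloor$ blocks of size at most $\beta=\lceil N/\kappa\rceil$, and put $q=2^\beta$. For each block, map $\{1,\dots,q\}$ onto its assignments.

Let $D_1,\dots,D_h$ list the clauses of $F$, followed by the unit clauses $x$ for $x\in V$. For a clause of $F$, let $y_j$ be a new atom. For an added unit clause $x$, let $y_j$ be $x$ itself. Read the index $j$ cyclically.

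For each block $i$ and each $j$, take the following rules of rank $q$:
$$
\begin{array}{ll}
\neg z_{ij0}\leftarrow & \\
z_{ijt}\leftarrow\neg z_{i,j,t-1},\ \mathit{not}\ \neg z_{ijt} & (1\le t\le q)\\
\neg z_{ijt}\leftarrow\neg z_{i,j,t-1},\ \mathit{not}\ z_{ijt} & (1\le t<q)\\
y_j\leftarrow z_{ijt} & (\text{assignment $t$ of block $i$ makes a literal of $D_j$ true}).
\end{array}
$$
For $1\le t\le q$, take also the following rules of rank $t$:
$$
g_{ij}\leftarrow z_{ijt},\ \mathit{not}\ \neg g_{ij},\qquad
\neg g_{ij}\leftarrow z_{i,j+1,t},\ \mathit{not}\ g_{ij}.
$$

There are $n=\Theta(\kappa hq)$ rules. Arrange the bags $B_j=\{y_j\}\cup\{g_{i,j-1},g_{ij},g_{ih}: i\le\kappa\}$ in a path. For each $i$, attach to $B_j$ the path of bags $B_j\cup\{z_{i,j,t-1},z_{ijt}\}$, for $t=1,\dots,q$. So the treewidth is at most $3\kappa+2\le k$.

An answer set makes two free choices for each pair $(i,j)$: exactly one value $t(i,j)$ for which $z_{ijt}$ holds, and one of $g_{ij},\neg g_{ij}$. Let $L$ contain all $g_{ij}$, and the atoms $y_j$ for the clauses of $F$.

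Let $S\supseteq L$ be preferred. Replacing $g_{ij}$ by $\neg g_{ij}$ gives another answer set. In the generating set, this replaces one rule of rank $t(i,j)$ by one of rank $t(i,j+1)$. So Principle I forces $t(i,j)\ge t(i,j+1)$. As $j$ is cyclic, $t(i,j)$ does not depend on $j$. These values define an assignment, and $y_j\in S$ iff it satisfies $D_j$. Hence $S\cap V$ gives a model of $F$.

Conversely, given a model, choose values $t(i,j)$ independent of $j$ that describe it, and choose all $g_{ij}$. This answer set contains $L$. The applied rules with heads over the atoms $z_{ijt}$ form a fragment of rank $q$, which defeats every blocked rule with such a head. Any other blocked rule has head $\neg g_{ij}$. It is defeated by that fragment together with the applied rule for $g_{ij}$, which has the same rank as the blocked rule. So the answer set is in $\mathcal{PAS}_{GNO}(\mathcal P)\subseteq\sigma(\mathcal P)$.

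Thus $\sigma(\mathcal P)$ encodes $F$ under $L$.

For (1), take $F=F_N$ with $N$ so large that $N\ge\kappa$ and $q\ge\kappa$. Then $n=O(\kappa^2\beta2^\beta)$, so $\log n=O(\beta)$ and $N=\Omega(k\log n)$. Apply Proposition 4.

For (2), a 3-CNF and a fixed $k$ give $n\le2^{N/\kappa}N^{O(1)}$. For any $\varepsilon>0$ and a large enough $k$, the assumed algorithm would solve 3-SAT in time $O(2^{\varepsilon N})$. ∎

## 7 Relation between the Approaches

All four semantics contain $\mathcal{PAS}_{GNO}$. For $\mathcal{PAS}_U$ this is immediate, and for the others it is Šimko's hierarchy. So Theorem 3 applies to each of them. The table gives the worst-case bounds for ranked programs with $n$ rules and treewidth $k$. The lower bounds of order $k\log n$ assume $k\ge5$.

| Semantics | Principles | Brave reasoning | Treewidth of a tight representation |
|---|---|---|---|
| $\mathcal{PAS}_{GNO}$ | IV, VI | $n^{O(k)}$ | $\Theta(k\log n)$ |
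| $\mathcal{PAS}_U$ | IV, V | $n^{O(k)}$ | $\Theta(k\log n)$ |
| $\mathcal{PAS}_D$ | V, VI | $n^{O(k^2)}$ | $\Omega(k\log n)$ and $O(k^2\log n)$ |
| $\mathcal{PAS}_G$, or any semantics with all three | IV, V, VI | NP-hard for $k=1$ | $\Theta(n)$ for $k=1$ |

By Theorems 1(2) and 2, each of the first three semantics violates the remaining principle. It follows that no principle can be omitted from Theorem 1.

## 8 Relation to Existing Approaches

The closest work is Šimko (2014), from which we take the three original semantics and the notion of a fragment. It shows that the existence problem is NP-complete for $\mathcal{PAS}_{GNO}$ and in $\Sigma_3^P$ for $\mathcal{PAS}_G$. The NP-hardness there is inherited from programs without preferences. That argument gives nothing for bounded treewidth, where such programs are tractable. We know of no earlier treewidth bounds for this family.

Delgrande, Schaub, and Tompits (2003) compile prescriptive preferences into programs of polynomial size. Rintanen (1998) finds tractability boundaries for particular prioritized default logics, by restricting the form of the defaults and by making the priorities total. Theorem 1 instead restricts the graph of the program, and covers every semantics with the stated principles.

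Letting one settled conflict enable the next is an idea found in the prioritized well-founded semantics of Brewka (1996). Principle IV resembles the improvement conditions for prioritized database repairs (Staworko, Chomicki, and Marcinkowski 2012).

Hecher (2022) translates normal programs of treewidth $k$ to SAT with treewidth $O(k\log k)$, and shows that this is optimal under ETH. Our types in Proposition 4 use orders on a bag, as he does. Hecher (2023) shows that positive cycles can save a logarithmic factor in treewidth, which is why we treat tight programs separately.

The use of communication arguments to bound the width of encodings is due to Briquel, Koiran, and Meer (2011) and Mengel and Wallon (2020). The formulas $F_N$ are those of Bova et al. (2014). The comparisons in Theorem 3 follow the style of grid tiling reductions (Cygan et al. 2015, Chapter 14).

## 9 Conclusions

Handling indirect conflicts while ignoring irrelevant preferences has a cost that no semantics satisfying Principles IV–VI avoids. Brave reasoning is NP-hard on totally ordered programs whose primal graph is a tree, and eliminating the preferences can require almost linear treewidth. Each pair of the principles is compatible with tractability for ranked programs of bounded treewidth. For such programs, the transformation for $\mathcal{PAS}_{GNO}$ can be improved to treewidth $O(k\log n)$, and for tight output and $k\ge5$ no further.

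Two gaps remain in our bounds: a factor $k$ for $\mathcal{PAS}_D$, and a factor $\log n$ in Theorem 1(2) for programs that are not tight.
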